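# Eigenspace-Based Clustering When No Eigenspace Can Be Estimated

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ali, Maity and Arafa cluster linear systems using a similarity score built from the $r$ leading eigenvectors of each local sample covariance matrix. Their analysis requires these eigenvectors to be accurate. We ask what the score measures when the number $N$ of trajectories per system is far below the state dimension $n$, so that the estimated eigenvectors are nearly orthogonal to the true ones. For well-conditioned covariances, we show that it measures the Frobenius angle $\theta$ between the *full* covariance matrices, even when $r=1$. From the same scores, a server can cluster $M$ systems with expected misclassification rate
$$O\Big(\frac1{\theta\sqrt{nr}}+\frac1{\theta^2\sqrt{MNr}}+\frac1M\Big).$$
No eigengap is needed, and different clusters may have identical eigenvectors. For $r\asymp N$, the resulting conditions on $\theta$ are optimal up to constants, even among procedures that see every terminal state.

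## I. Introduction

Systems with common dynamics can learn a model together more accurately than each can alone. In a heterogeneous population, they must first find one another, preferably without sharing trajectories. The protocol of [1] does this before any training. Each system announces a few eigenvectors of its sample state covariance and scores the eigenvectors announced by the others.

At the population level, this score equals one exactly when the leading eigenvectors agree, provided the spectra are simple [1]. The finite-sample guarantees in [1] accordingly assume an eigengap, separated eigenspaces, and $N\gtrsim n$. However, collaboration matters most when local data are scarce. If $N\ll n$ and the covariance is well conditioned, a sample eigenvector has mean squared overlap $O(1/n)$ with every fixed direction. *What does the score measure then, and can it still find the clusters?*

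**Related Work.** The alternating method of [2] needs a good initialization. The method of [3] handles trajectories much shorter than $n$, but it is centralized and uses the state transitions. Kernel clustering by covariance is analyzed in [4], [5] for single observations and $M\asymp n$. The closest result is [5], where a quadratic kernel succeeds at the scale $\theta^2\asymp n^{-1/2}$. Our condition has this scale when $N=1$ and $M\asymp n$. It also covers arbitrary $M/n$, growing $N$, and messages restricted to $r$ eigenvectors.

Limiting mean overlaps of sample eigenvectors for $N\asymp n$ are computed in [6], [7]. The symmetry of the mean sample projector is exploited in [8]. Here we need finite-sample control of a nonlinear score, at a precision that shrinks with the distance between the two covariances. To our knowledge, this regime of the score has not been studied.

Our contributions are as follows.

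- **Interpretation of the score.** The within-cluster minus between-cluster contrast of the mean log-score is $(1+O(\sqrt{N/n}))\log\sec\theta$ for every $r\le N$ (Theorem 1).
- **Cluster recovery.** We keep all messages of [1] and change only the server's final clustering step. This gives the rate in the abstract (Theorem 2), and exact recovery after $O(\log M)$ repetitions (Corollary 1).
- **Optimality.** If $\theta^2nN\to0$ or $\theta^4MN^2\to0$, no procedure based on terminal states beats guessing in the worst case (Theorem 3).

**Notation and Organization.** The Euclidean and spectral norms are $\|\cdot\|$. The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$. We write $\operatorname{sym}H=(H+H^\top)/2$. The constants $c,C>0$, and those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the parameter $\kappa$ below and on the order of any moment involved. Sections II and III give the model and the algorithm. Section IV contains the proofs, Section V gives examples, and Section VI concludes.

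## II. System Model

There are $M\ge3$ independent systems, divided into $K\ge2$ clusters $\mathcal C_1,\dots,\mathcal C_K$. A system in $\mathcal C_k$ obeys
$$\mathbf x_{t+1}=A_k\mathbf x_t+B_k\mathbf u_t+\mathbf w_t,\qquad \mathbf x_t\in\mathbb R^n,\quad 0\le t<T.$$
The initial state, inputs and noises are independent, centered, isotropic Gaussian vectors, with variances depending only on $k$. System $i$ collects the terminal states of $N$ independent trajectories as the columns of $X_i\in\mathbb R^{n\times N}$. For $i\in\mathcal C_k$, these columns are i.i.d. $\mathcal N(0,\Sigma^{(k)})$.

Define the Frobenius angle by
$$\cos\angle(\Sigma,\Sigma')=\frac{\langle\Sigma,\Sigma'\rangle}{\|\Sigma\|_F\|\Sigma'\|_F}.$$
We make three assumptions.

- **(A1)** Each $\Sigma^{(k)}$ has condition number at most $\kappa$.
- **(A2)** $1\le r\le N\le c_0n$, where $c_0=c_0(\kappa)>0$ is sufficiently small.
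- **(A3)** $|\mathcal C_k|\ge M/\kappa$, and $0<\theta\le\angle(\Sigma^{(k)},\Sigma^{(l)})\le\kappa\theta$ for $k\ne l$.

By [1, Lemma 3], (A1) holds uniformly in $n$ and $T$ when $\|A_k\|$ is bounded below one, $\|B_k\|$ is bounded, and the three variances are comparable.

The score will be invariant under rescaling any $X_i$, so we normalize $\operatorname{tr}\Sigma^{(k)}=n$. All covariances then lie in the convex set
$$\mathcal S=\{\Sigma:\operatorname{tr}\Sigma=n,\ \kappa^{-1}I\preceq\Sigma\preceq\kappa I\}.$$
On $\mathcal S$ we have $\|\Sigma\|_F\asymp\sqrt n$ and $\cos\angle\ge\kappa^{-2}$. Taking traces gives $|1-t|\sqrt n\le\|\Sigma'-t\Sigma\|_F$ for every real $t$. Hence $\|\Sigma'-\Sigma\|_F\asymp\min_t\|\Sigma'-t\Sigma\|_F$, and
$$\|\Sigma'-\Sigma\|_F^2/n\asymp\angle(\Sigma,\Sigma')^2\asymp\log\sec\angle(\Sigma,\Sigma').\tag{1}$$
Throughout, $\varepsilon=\sqrt{N/n}$.

## III. Clustering from Log-Scores

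Let $\widehat\Sigma_i=X_iX_i^\top/N$ have decreasing eigenvalues $\widehat\lambda_{iq}$ and unit eigenvectors $\widehat v_{iq}$. The score of [1] is
$$s_{ij}=\prod_{q=1}^r\left(\frac{\min\{\widehat\lambda_{iq},\|\widehat\Sigma_i\widehat v_{jq}\|\}}{\max\{\widehat\lambda_{iq},\|\widehat\Sigma_i\widehat v_{jq}\|\}}\right)^{1/r}.$$

For small $N$, the scores contain system-specific factors whose variation can exceed the cluster signal. Logarithms make these factors additive. They then drop out of the semidefinite relaxation of $K$-means [9], to which we add a diagonal bound.

**Algorithm 1.**

1. Exchange eigenvectors and send the scores $s_{ij}$ to the server, as in [1].
2. Set $L_{ij}=\frac12\log(s_{ij}s_{ji})$ for $i\ne j$. Set $L_{ii}=L_{i,i+1}+L_{i,i+2}-L_{i+1,i+2}$, with indices modulo $M$.
3. Find $\widehat Z$ maximizing $\langle L,Z\rangle$ subject to
$$Z\succeq0,\quad Z_{ij}\ge0,\quad Z\mathbf 1=\mathbf 1,\quad\operatorname{tr}Z=K,\quad Z_{ii}\le\kappa/M.$$
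4. Apply a constant-factor approximation of $K$-means to the rows of $\widehat Z$.

Model training can then proceed within the estimated clusters. We write $\mathrm{err}$ for the fraction of misclassified systems, minimized over relabelings.

## IV. Theoretical Analysis

We use the Gaussian Poincaré inequality $\operatorname{Var}F\le\mathbb E\|\nabla F\|^2$. We also use that a Poincaré inequality with constant $C_P$ gives $\|F-\mathbb EF\|_{L^d}\lesssim\sqrt{C_P}\operatorname{Lip}(F)$ for each fixed $d$ [10].

### A. Representation of the Score

Write one system's data as $X=\Sigma^{1/2}G$, with $\Sigma\in\mathcal S$ and $G$ standard Gaussian. Let $\ell_1>\dots>\ell_N$ be the eigenvalues of $\Gamma=X^\top X$, and let $v_q$ be the corresponding eigenvectors of $XX^\top$.

The Hanson–Wright inequality and a net argument [11] give $\|\Gamma-nI\|\lesssim\sqrt{n(N+t)}+N+t$ with probability at least $1-2e^{-t}$. Let $\eta=\eta(\kappa)\le1/2$ be the constant chosen in Lemma 1, and put $\mathcal G=\{\|\Gamma-nI\|\le\eta n\}$. For small $c_0$,
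$$\mathbb E\|\Gamma-nI\|\lesssim\varepsilon n,\qquad\mathbb P(\mathcal G^c)\lesssim e^{-cn}.\tag{2}$$
Standard bounds for Gaussian singular values also show that $\ell_1/n$ and $n/\ell_N$ have bounded moments of all the orders used below.

For a fixed unit vector $v$, put
$$u=\frac{\Sigma^{1/2}v}{\|\Sigma^{1/2}v\|},\qquad\zeta=G^\top u,\qquad w=\frac\zeta{\|\zeta\|},\qquad b=\frac{w^\top\Gamma w}n.$$
Then $\zeta\sim\mathcal N(0,I_N)$, and
$$\phi(X,v):=\log\frac{\|XX^\top v\|^2}{nN}=\log v^\top\Sigma v+\log\frac{\|\zeta\|^2}N+\log b.\tag{3}$$
Since $(I-uu^\top)G$ is independent of $\zeta$, we may write
$$nb=z^\top\Sigma z,\qquad z=\gamma+(\|\zeta\|-u^\top\gamma)u,\tag{4}$$
with $\gamma\sim\mathcal N(0,I_n)$ independent of $\zeta$. The function $\sqrt{nb}$ is $O(1)$-Lipschitz in $(\zeta,\gamma)$. Therefore
$$\mathbb Eb=1+\tfrac{N-1}nu^\top\Sigma u,\qquad\|b-\mathbb Eb\|_{L^d}\lesssim n^{-1/2},\qquad\|\phi(\cdot,v)\|_{L^2}\lesssim1.\tag{5}$$

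For an independent data matrix $X'$ with sample eigenvectors $v_q'$, let $h(X,X')=\frac1r\sum_{q\le r}\phi(X,v'_q)$. The identity $-|x|=x-2x_+$ gives
$$2\log s_{ij}=h(X_i,X_j)+\tau(X_i)-e_{ij},\qquad \mathbb E|e_{ij}|\lesssim e^{-cn}.\tag{6}$$
Here $\tau=\log(nN)-\frac2r\sum_{q\le r}\log\ell_q$ and $e=\frac4r\sum_{q\le r}\big(\log(\|XX^\top v_q'\|/\ell_q)\big)_+$.

To verify the bound in (6), note that each summand of $e$ is at most $\log(\ell_1/\ell_N)$. On $\mathcal G$ it vanishes unless $\|\zeta\|^2\gtrsim n$, which has probability $O(e^{-cn})$.

### B. Eigenvector Concentration Bound

Sample eigenvectors are not Lipschitz functions of the data, so we work with their law. Give the $v_q$ independent random signs, and set $y_q=\sqrt{\ell_q}\,v_q$ and $Y=[y_1\cdots y_N]$.

Lebesgue measure factorizes in singular value coordinates. Thus, given $\ell$, the frame $(v_q)$ has density proportional to $\exp(-\frac12\sum_q\ell_qv_q^\top\Sigma^{-1}v_q)$ relative to the uniform law. This formula defines a law $\mathbb P_\ell$ of $Y$ for every $\ell$, ordered or not, in the box $\mathcal B=[(1-\eta)n,(1+\eta)n]^N$.

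**Lemma 1 (Concentration Without an Eigengap).** *For small $\eta$, smooth $F$ and $\ell\in\mathcal B$:*

*(a) $\operatorname{Var}_\ell F(Y)\lesssim\mathbb E_\ell\|\nabla F\|_F^2$.*

*(b) $\|\nabla_\ell\mathbb E_\ell F(Y)\|^2\lesssim n^{-1}\mathbb E_\ell\|\nabla F\|_F^2$.*

*(c) There is a random matrix $\bar Y$, equal to $Y$ on $\mathcal G$, whose law is a mixture of the $\mathbb P_\ell$ with $\ell\in\mathcal B$, and which satisfies $\operatorname{Var}F(\bar Y)\lesssim\mathbb E\|\nabla F(\bar Y)\|_F^2$ for all smooth $F$.*

*Proof.* (a) Under $\mathbb P_\ell$, the matrix $G=\Sigma^{-1/2}Y$ is a standard Gaussian conditioned on $G^\top\Sigma G=\operatorname{diag}(\ell)$. This constraint defines a compact connected manifold. Its normal space is the range of $\mathcal J:S\mapsto\Sigma GS$ on symmetric $N\times N$ matrices. With $Q=G^\top\Sigma^2G$, the operator
$$\mathcal K=\mathcal J^*\mathcal J:S\mapsto\operatorname{sym}(QS)$$
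has all eigenvalues of order $n$.

By the coarea formula, the density of $G$ is proportional to $e^{-V}$, where $V=\frac12\|G\|_F^2+\frac12\log\det\mathcal K$. The Bakry–Émery criterion [10] gives Poincaré constant $2$ if $\operatorname{Ric}+\operatorname{Hess}V\ge\frac12$. We verify this bound.

Differentiating the constraint gives the second fundamental form
$$\mathrm{II}(\xi,e)=-\mathcal J\mathcal K^{-1}\operatorname{sym}(\xi^\top\Sigma e).$$
Fix a unit tangent vector $\xi$, and put $P=\mathcal K^{-1}(\xi^\top\Sigma\xi)$. As the solution of a Lyapunov equation, $P$ is positive semidefinite. Taking traces gives $\operatorname{tr}P\lesssim1/n$. The Gauss equation, with $e$ running over an orthonormal tangent basis, reads
$$\operatorname{Ric}(\xi,\xi)=\sum_e\operatorname{tr}(e^\top\Sigma eP)-\sum_e\|\mathrm{II}(\xi,e)\|_F^2.$$

Over a basis of all of $\mathbb R^{n\times N}$, the first sum would equal $n\operatorname{tr}P$. The projector onto the normal space is at most $Cn^{-1}\mathcal J\mathcal J^*$. The normal directions therefore contribute at most
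$$C\sum_S\operatorname{tr}(S^2P)=C\,\tfrac{N+1}2\operatorname{tr}P\lesssim N/n,$$
where $S$ runs over an orthonormal basis of symmetric matrices. The second sum is at most $Cn^{-1}N\|\Sigma\xi\|_F^2\lesssim N/n$.

Along the geodesic with velocity $\xi$ we have $\ddot G=-\Sigma GP$. Hence the second derivative of $\frac12\|G\|_F^2$ is $1-\langle\operatorname{diag}(\ell),P\rangle$. Moreover, $\|\dot Q\|_F\lesssim\sqrt n$, and
$$\ddot Q=2\xi^\top\Sigma^2\xi-2\operatorname{sym}(G^\top\Sigma^3GP)$$
has trace norm $O(1)$. Since $\mathcal K$ is a restriction of $\frac12(Q\otimes I+I\otimes Q)$,
$$|(\log\det\mathcal K)''|=\big|\operatorname{tr}(\mathcal K^{-1}\ddot{\mathcal K})-\operatorname{tr}\big((\mathcal K^{-1}\dot{\mathcal K})^2\big)\big|\lesssim N/n.$$
Adding these estimates,
$$(\operatorname{Ric}+\operatorname{Hess}V)(\xi,\xi)\ge1+\langle nI-\operatorname{diag}(\ell),P\rangle-CN/n\ge1-C\eta-Cc_0.$$
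This is at least $\frac12$ for small $\eta$ and $c_0$.

(b) The derivative of $\mathbb E_\ell F$ in a unit direction $a$ is
$$-\tfrac12\operatorname{Cov}_\ell\Big(F,\sum_q\frac{a_q}{\ell_q}y_q^\top\Sigma^{-1}y_q\Big)+\mathbb E_\ell\sum_q\frac{a_q}{2\ell_q}\,y_q^\top\nabla_{y_q}F.$$
By (a), the sum inside the covariance has variance $O(1/n)$. Apply Cauchy–Schwarz to both terms, and then (a) to $F$.

(c) Let $\bar\ell$ be the projection of $\ell$ onto $\mathcal B$. Off $\mathcal G$, draw $\bar Y$ from $\mathbb P_{\bar\ell}$. The vector of singular values is Lipschitz in the Frobenius norm, so $\bar\ell$ is an $O(\sqrt n)$-Lipschitz function of the original Gaussian matrix. The Gaussian Poincaré inequality and (b) bound $\operatorname{Var}(\mathbb E_{\bar\ell}F)$. Part (a) bounds $\mathbb E\operatorname{Var}_{\bar\ell}F$. ∎

All these laws are invariant under changing the sign of one column. Under any of them, the Poincaré inequality therefore gives, for $p\ne q$,
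$$\|a^\top y_q\|_{L^d}\lesssim\|a\|,\qquad\mathbb E\|Hy_q\|^2+\operatorname{Var}(y_q^\top Hy_q)+\mathbb E(y_p^\top Hy_q)^2\lesssim\|H\|_F^2.\tag{7}$$

**Remark 1 (No eigenspace is estimated).** By (2) and (7), $\mathbb E(a^\top v_q)^2\lesssim1/n$ for every fixed unit vector $a$. This includes all population eigenvectors.

### C. Mean Eigenspace Perturbation Bound

Although a single eigenvector is inaccurate, its second moment $R_q(\Sigma)=\mathbb E\,y_qy_q^\top$ follows changes in $\Sigma$. For $\Sigma_0,\Sigma_1\in\mathcal S$, write
$$D=\Sigma_1-\Sigma_0,\qquad\Delta=\|D\|_F,\qquad\Sigma_t=\Sigma_0+tD.$$

**Lemma 2 (Response to a Change of Covariance).** *For all $q,m\le N$,*
$$\|R_q(\Sigma)-\Sigma\|_F+\sum_{p<N}\|R_p(\Sigma)-R_{p+1}(\Sigma)\|_F\lesssim\varepsilon\sqrt n,\tag{8}$$
$$\Big\|\frac1m\sum_{q\le m}\big(R_q(\Sigma_1)-R_q(\Sigma_0)\big)-D\Big\|_F\lesssim\varepsilon\Delta+e^{-cn}.\tag{9}$$

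*Proof.* Exchanging $\ell_p$ and $\ell_{p+1}$ exchanges the laws of $y_p$ and $y_{p+1}$. Lemma 1(b), applied to $y_p^\top Hy_p$, and (7) give
$$\|\mathbb E_\ell(y_py_p^\top-y_{p+1}y_{p+1}^\top)\|_F\lesssim|\ell_p-\ell_{p+1}|/\sqrt n\qquad(\ell\in\mathcal B).$$
Summing over $p$ and using (2) bounds the sum in (8). The first term is then bounded because $\sum_qR_q=N\Sigma$.

For (9), let $g_q=\Sigma^{-1/2}y_q$, which is $G$ times the $q$th eigenvector of $\Gamma$. We first control the sample eigengaps on average. The function $\Phi(G)=\sum_{q\le m}\ell_q$ is convex and homogeneous of degree two. Where the spectrum is simple, second-order perturbation theory gives its Laplacian as
$$2mn+2\sum_{q\le m<p\le N}\frac{\|\Sigma g_p\|^2+\|\Sigma g_q\|^2}{\ell_q-\ell_p}.$$
By convexity, the distributional Laplacian dominates this expression. Gaussian integration by parts bounds its mean by $\mathbb E\langle G,\nabla\Phi\rangle=2\mathbb E\Phi$. Since $\|\Sigma g_q\|^2\ge\ell_q/\kappa$, (2) yields
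$$\mathbb E\Big[1_{\mathcal G}\sum_{q\le m<p\le N}\frac1{\ell_q-\ell_p}\Big]\lesssim m\varepsilon.\tag{10}$$

Now fix $G$ and move along $\Sigma_t$. Matrices with a repeated singular value form a set of codimension two. So, for almost every $G$, the spectrum of $G^\top\Sigma_tG$ is simple for all $t\in[0,1]$. For symmetric $H$,
$$\frac d{dt}\sum_{q\le m}g_q^\top Hg_q=2\sum_{q\le m<p\le N}\frac{(g_p^\top Hg_q)(g_p^\top Dg_q)}{\ell_q-\ell_p}.$$
If $\mathcal G$ holds at both endpoints, it holds for all $t$ by convexity. Given $\ell\in\mathcal B$, each numerator has mean absolute value $O(\|H\|_F\Delta)$, by (7). Integrate in $t$ and apply (10). With $\Xi(\Sigma)=\frac1m\sum_{q\le m}\mathbb E\,g_qg_q^\top$, this gives
$$\|\Xi(\Sigma_1)-\Xi(\Sigma_0)\|_F\lesssim\varepsilon\Delta+e^{-cn}.\tag{11}$$

The map $\Xi$ commutes with orthogonal conjugation. As in [8], it follows that $\Xi(\Sigma)$ is diagonal when $\Sigma$ is. Apply (11) to a diagonal $\Sigma$ and to the matrix obtained by exchanging two of its diagonal entries. This shows that any two diagonal entries of $\Xi(\Sigma)$ differ by $O(\varepsilon)$. Their weighted mean is $\operatorname{tr}(\Sigma\Xi)/n=1+O(\varepsilon)$, so $\|\Xi-I\|\lesssim\varepsilon$. Finally,
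$$\frac1m\sum_{q\le m}R_q(\Sigma)-\Sigma=\Sigma^{1/2}(\Xi(\Sigma)-I)\Sigma^{1/2}.$$
Together with (11) and $\|\Sigma_1^{1/2}-\Sigma_0^{1/2}\|_F\lesssim\Delta$, this proves (9). ∎

### D. Interpretation of the Similarity Score

Let $J(\Sigma,\Sigma')=\mathbb E\log s_{ij}$ when distinct systems $i,j$ have covariances $\Sigma,\Sigma'$. Define the contrast
$$\delta(\Sigma_0,\Sigma_1)=J(\Sigma_0,\Sigma_0)+J(\Sigma_1,\Sigma_1)-J(\Sigma_0,\Sigma_1)-J(\Sigma_1,\Sigma_0).$$

**Theorem 1 (The Score Measures the Frobenius Angle).** *Assume (A2). If $\Sigma_0,\Sigma_1\in\mathcal S$ and $\angle(\Sigma_0,\Sigma_1)\ge(nN)^{-1/2}$, then*
$$\delta(\Sigma_0,\Sigma_1)=\big(1+O(\sqrt{N/n})\big)\log\sec\angle(\Sigma_0,\Sigma_1).$$

*Proof.* By (1), it suffices to obtain an error $O(\varepsilon\Delta^2/n)$. The hypothesis gives $\varepsilon\Delta\gtrsim n^{-1/2}$, so errors $O(\Delta n^{-3/2})$ and $O(e^{-cn})$ are also admissible.

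Let $\psi_t(v)=\mathbb E\phi(X,v)$ when $X$ has covariance $\Sigma_t$. By (3) and (5),
$$\psi_t(v)=\text{const}+\log v^\top\Omega_tv+\mathbb E\log\beta,\qquad\Omega_t=\Sigma_t+\tfrac{N-1}n\Sigma_t^2,\quad\beta=\frac b{\mathbb Eb}.$$
Put $\bar v_q=\bar y_q/\|\bar y_q\|$. Let $\mathbb E_0,\mathbb E_1$ average over $\bar Y$ under $\Sigma_0,\Sigma_1$. By (2), (5) and (6),
$$2\delta=\int_0^1\frac1r\sum_{q\le r}(\mathbb E_1-\mathbb E_0)\,\partial_t\psi_t(\bar v_q)\,dt+O(e^{-cn}).\tag{12}$$
Fix $t$, and let dots denote derivatives in $t$.

*Step 1: the term $\mathbb E\log\beta$.* Since $\mathbb E\dot\beta=0$, (5) gives
$$|\partial_t\mathbb E\log\beta|=|\mathbb E[\dot\beta(\beta^{-1}-1)]|\lesssim n^{-1/2}\|\dot\beta\|_{L^2}.$$
In the representation (4),
$$n\dot b=z^\top Dz+2z^\top\Sigma_t\dot z,\qquad\dot z=(\|\zeta\|-u^\top\gamma)\dot u-(\dot u^\top\gamma)u.$$
Put $d(v)=\|Du\|+\|\dot u\|$. The Gaussian Poincaré inequality bounds the standard deviation of $n\dot b$ by $C(\Delta+\sqrt N\,d(v))$. Also $n|\mathbb E\dot b|\lesssim Nd(v)$, by (5). Differentiating $\beta-1=(b-\mathbb Eb)/\mathbb Eb$ now gives
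$$n\|\dot\beta\|_{L^2}\lesssim\Delta+\sqrt N\,d(v).$$
Moreover, $d(v)\lesssim\|D\Sigma_t^{1/2}v\|+\|(\partial_t\Sigma_t^{1/2})v\|$, and both matrices here have Frobenius norm $O(\Delta)$. By (7), $d(\bar v_q)$ has mean $O(\Delta/\sqrt n)$. This term therefore contributes $O(\Delta n^{-3/2})$ to (12).

*Step 2: passage to second moments.* The remaining term is $\Lambda(\bar y_q\bar y_q^\top)$, where
$$\Lambda(R)=\langle R,\dot\Omega_t\rangle/\langle R,\Omega_t\rangle.$$
Under either expectation, put $\bar R=\mathbb E\,\bar y_q\bar y_q^\top=R_q+O(e^{-cn})$ and $H=\dot\Omega_t-\Lambda(\bar R)\Omega_t$. Then $\|H\|_F\lesssim\Delta$ and $\mathbb E\,\bar y_q^\top H\bar y_q=0$. By (7),
$$\mathbb E\Lambda(\bar y_q\bar y_q^\top)-\Lambda(\bar R)=\mathbb E\Big[\bar y_q^\top H\bar y_q\Big(\frac1{\bar y_q^\top\Omega_t\bar y_q}-\frac1{\langle\bar R,\Omega_t\rangle}\Big)\Big]=O(\Delta n^{-3/2}).$$

*Step 3: summation by parts.* Consider matrices within Frobenius distance $O(\varepsilon\sqrt n)$ of the segment $[\Sigma_0,\Sigma_1]$. On this convex set, $\langle R,\Omega_t\rangle\asymp n$. The gradient
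$$\nabla\Lambda(R)=\frac{\dot\Omega_t-\Lambda(R)\Omega_t}{\langle R,\Omega_t\rangle}$$
therefore has norm $O(\Delta/n)$ and Lipschitz constant $O(\Delta n^{-3/2})$.

Abbreviate $R_q^0=R_q(\Sigma_0)$ and $R_q^1=R_q(\Sigma_1)$. Let $U_q$ be the average of $\nabla\Lambda$ over the segment between them. Then
$$\Lambda(R_q^1)-\Lambda(R_q^0)=\langle U_q,D\rangle+\langle U_q,R_q^1-R_q^0-D\rangle.$$
By (8), $\|U_r\|_F+\sum_{q<r}\|U_q-U_{q+1}\|_F\lesssim\Delta/n$. Summation by parts and (9) bound the average over $q\le r$ of the last term by $O(\varepsilon\Delta^2/n)$.

In $U_q$, replace $(1-t')R_q^0+t'R_q^1$ by $\Sigma_{t'}$, $\Omega_t$ by $\Sigma_t$, and $\dot\Omega_t$ by $D$. Each replacement is a relative change $O(\varepsilon)$ in Frobenius norm. Hence
$$\langle U_q,D\rangle=\int_0^1\partial_t\partial_{t'}\log\langle\Sigma_t,\Sigma_{t'}\rangle\,dt'+O(\varepsilon\Delta^2/n).$$
Integrating the main term over $t$ gives $2\log\sec\angle(\Sigma_0,\Sigma_1)$. ∎

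**Remark 2 (Sampling noise carries the eigenvalues).** The population score cannot distinguish covariances that share their $r$ leading eigenvectors. The small-sample score can, because the law of even one sample eigenvector depends on the whole covariance.

### E. Score Fluctuation Bound

**Lemma 3 (Fluctuations of the Score).** *Let $X,X'$ be independent, with covariances in $\mathcal S$. Then:*

*(a) $\operatorname{Var}(h(X,X')\mid X')\lesssim1/(Nr)$.*

*(b) If $f(X)$ and $g(X')$ have mean zero and variance one, then $|\mathbb E[hfg]|\lesssim1/(n\sqrt{Nr})$.*

*Proof.* Direct differentiation gives
$$\nabla_X\phi(X,v)=2(XX^\top\Theta_v+\Theta_v\Gamma),\qquad\Theta_v=\frac{vv^\top X}{\|XX^\top v\|^2}=\frac{\Sigma^{-1/2}uw^\top}{nb\|\zeta\|}.\tag{13}$$

(a) For $N\le4$, use (5). Let $N\ge5$, so that $\mathbb E\|\zeta\|^{-4}\lesssim N^{-2}$. The matrices $\Theta_{v'_q}$ are mutually orthogonal. With $\zeta_q$ corresponding to $v_q'$, it follows that
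$$\|\nabla_Gh\|_F^2\lesssim(\ell_1/\ell_N)^2\,r^{-2}\sum_{q\le r}\|\zeta_q\|^{-2}.$$
The Gaussian Poincaré inequality gives (a).

(b) By (2) and (5), we may replace $v'_q$ by $\bar v'_q$ at a cost $O(e^{-cn})$. Let $u_q$ be the vector $u$ associated with $\bar v'_q$. By Lemma 1(c), $(u_1,\dots,u_r)$ satisfies a Poincaré inequality with constant $O(1/n)$.

For bounded constants $a_q$, define
$$\nu_a[F]=\mathbb E'\Big[g\cdot\frac1r\sum_{q\le r}a_qF(u_q)\Big],\qquad I_j=\|\nu_a[u^{\otimes2j}]\|_F^2,$$
where $\mathbb E'$ averages over the second system only. Write $\nu$ when all $a_q=1$. It suffices to prove that $\Psi(G)=\nu[\phi]$ has variance $O(1/(n^2Nr))$.

*Step 1: moments of $\nu_a$.* We claim that
$$I_0=0,\qquad I_j\lesssim r^{-1}n^{-j-1}\quad(1\le j\le4),\qquad I_j\lesssim n^{-5}\quad(j\ge5).\tag{14}$$
The first claim holds because $g$ is centered. For an independent copy $\tilde u$, (7) gives $\mathbb E(u_p^\top\tilde u_q)^{2d}\lesssim n^{-d}$. For $j\ge5$, Cauchy–Schwarz then gives
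$$I_j\lesssim\max_{p,q}\|(u_p^\top\tilde u_q)^{10}\|_{L^2}\lesssim n^{-5}.$$
For any tensor $\mathsf T$ of order $d$, the same moment bound gives
$$\mathbb E\langle\mathsf T,u_q^{\otimes d}\rangle^2\le\|\mathsf T\|_F^2\,\|\mathbb Eu_q^{\otimes2d}\|_F\lesssim\|\mathsf T\|_F^2\,n^{-d/2}.$$
Now let $1\le j\le4$ and $F(u)=\langle\mathsf T,u^{\otimes2j}\rangle$, with $\mathsf T$ symmetric and of unit norm. Its gradient is odd, hence centered. Therefore
$$\mathbb E\|\nabla F(u_q)\|^2\lesssim n^{-1}\mathbb E\|\nabla^2F(u_q)\|_F^2\lesssim n^{-j}.$$
A second use of the Poincaré inequality gives $\operatorname{Var}(\frac1r\sum_qa_qF(u_q))\lesssim r^{-1}n^{-j-1}$. Cauchy–Schwarz and the supremum over $\mathsf T$ complete (14).

*Step 2: Hermite expansion.* Let $F(\zeta)$ be square integrable and tensor valued. Let $\omega_d\ge0$ be the squared norm of its Hermite component of degree $d$. For standard Gaussian vectors with cross-covariance $tI$, Mehler's formula states that
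$$\mathbb E\langle F(\zeta),F(\tilde\zeta)\rangle=\sum_d\omega_dt^d.$$
For $G^\top u$ and $G^\top\tilde u$ we have $t=u^\top\tilde u$. For even and odd $F$, respectively, this yields
$$\mathbb E\|\nu_a[F(\zeta)]\|_F^2=\sum_{j\ge1}\omega_{2j}I_j,\qquad\mathbb E\|\nu_a[u\otimes F(\zeta)]\|_F^2=\sum_{j\ge1}\omega_{2j-1}I_j.\tag{15}$$
Put $\mathcal E=\Gamma/n-I$. Then $b-1=\langle\mathcal E,ww^\top\rangle$, and $\|\mathcal E\|_F^2\le N$ on $\mathcal G$.

*Step 3: the case $N\le4$.* The first term of (3) does not depend on $G$. By (14) and (15), the second contributes $O(1/n)$ to $\Psi$ in $L^2$. For the third, $|\log b-(b-1)|\le(b-1)^2/b$, which is $O(1/n)$ in $L^2$. Finally, $\nu[b-1]=\langle\mathcal E,\nu[ww^\top]\rangle$ is $O(1/n)$ in $L^2$, by (2), (14) and (15).

*Step 4: the case $N\ge5$.* By (13), $\|\nabla_G\phi\|_F\lesssim\ell_1/(\ell_N\|\zeta\|)$, which is bounded in $L^3$. The Gaussian Poincaré inequality, (2) and (13) give
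$$\operatorname{Var}\Psi\lesssim\mathbb E\Big[1_{\mathcal G}\Big\|\nu\Big[\frac{uw^\top}{b\|\zeta\|}\Big]\Big\|_F^2\Big]+e^{-cn}.\tag{16}$$
In the $q$th summand of $\nu$, let $\mu_q\asymp1$ be the mean of $b$ over both $G$ and $u_q$. By (5) and the concentration of $u_q^\top\Sigma u_q$, we have $\|b-\mu_q\|_{L^d}\lesssim n^{-1/2}$. Expand $1/b$ about $\mu_q$ and regroup:
$$\frac1b=\sum_{k=0}^2a_{k,q}(b-1)^k+\frac{(\mu_q-b)^3}{\mu_q^3b},\qquad|a_{k,q}|\lesssim1.$$
By Hölder's inequality, the remainder contributes $O(1/(n^3N))$ to (16). This suffices because $r\le n$.

For the $k$th term, take $F=w^{\otimes(2k+1)}/\|\zeta\|$ and $a_q=a_{k,q}$. Contracting with $\mathcal E^{\otimes k}$ and using (15) bounds its contribution by $N^k\sum_j\omega_{2j-1}I_j$.

At $t=1$, Mehler's formula gives $\sum_d\omega_d=1/(N-2)$. At $t=N^{-1/2}$, the variable $w^\top\tilde\zeta$ has bounded moments, and $\|\tilde\zeta\|\ge\sqrt N/2$ except with probability $e^{-cN}$. Thus $\|w^\top\tilde w\|_{L^d}\lesssim N^{-1/2}$, and
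$$\sum_d\omega_dN^{-d/2}=\mathbb E\frac{(w^\top\tilde w)^{2k+1}}{\|\zeta\|\|\tilde\zeta\|}\lesssim N^{-k-3/2}.$$
In particular, $\omega_{2j-1}\lesssim N^{j-k-2}$. Since $k\le2$ and $r\le N\le n$, (14) gives
$$N^k\sum_j\omega_{2j-1}I_j\lesssim\sum_{j=1}^4\frac{N^{j-2}}{rn^{j+1}}+\frac{N^{k-1}}{n^5}\lesssim\frac1{n^2Nr}.\qquad∎$$

### F. Finite-Sample Cluster Recovery

**Theorem 2 (Misclassification Rate).** *Under (A1)–(A3), Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{err}\lesssim\frac1{\theta\sqrt{nr}}+\frac1{\theta^2\sqrt{MNr}}+\frac1M.$$

*Proof.* We may assume $\theta\ge(nr)^{-1/2}$, since otherwise the bound is trivial. Put $\delta_{kl}=\delta(\Sigma^{(k)},\Sigma^{(l)})$. Theorem 1 gives $\delta_{kl}\asymp\theta^2$ for $k\ne l$, while $\delta_{kk}=0$.

*Step 1: decomposition of $L$.* For distinct $i\in\mathcal C_k$ and $j\in\mathcal C_l$, write the Hoeffding decomposition
$$h(X_i,X_j)=\mathbb Eh+\alpha_{kl}(X_i)+\alpha'_{kl}(X_j)+\tilde h_{ij}.$$
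Here $\alpha_{kl},\alpha'_{kl}$ are centered, and $\tilde h_{ij}$ has mean zero given either argument. By Lemma 3(a), $\|\tilde h_{ij}\|_{L^2}\lesssim(Nr)^{-1/2}$.

Move the covariance of $X_j$ along the segment from $\Sigma^{(1)}$ to $\Sigma^{(l)}$. The derivative $g_t$ of its log-density is centered and has variance $O(Nn\theta^2)$. For centered $f(X_i)$, we have $\partial_t\mathbb E[hf]=\mathbb E[hfg_t]$. Lemma 3(b), and the same argument with $i$ and $j$ exchanged, give
$$\|\alpha_{kl}-\alpha_{k1}\|_{L^2}+\|\alpha'_{kl}-\alpha'_{1l}\|_{L^2}\lesssim\frac{\theta\sqrt{Nn}}{n\sqrt{Nr}}=\frac\theta{\sqrt{nr}}.$$
Use (6), and collect the terms attached to system $i$ alone in a variable $a_i$. This gives
$$L_{ij}=a_i+a_j-\tfrac12\delta_{kl}+W_{ij}.\tag{17}$$
For $i\ne j$, the entry $W_{ij}$ differs from $\frac14(\tilde h_{ij}+\tilde h_{ji})$ by $O(\theta/\sqrt{nr})$ in $L^1$. Let (17) also define $W_{ii}$. The diagonal rule in Algorithm 1 reproduces $2a_i$ exactly, so $\mathbb E|W_{ii}|\lesssim\theta^2+(Nr)^{-1/2}$.

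*Step 2: the noise matrix.* Let $\|W\|_\square=\max_{x,y\in\{\pm1\}^M}x^\top Wy$, and set $\tilde h_{ii}=0$. The matrix $(\tilde h_{ij})$ is four times the average of its restrictions to $\mathcal I\times\mathcal I^c$ over all subsets $\mathcal I$ of systems. It therefore suffices to bound one such block.

For independent random vectors $\xi_i$ and independent random signs $\epsilon_i$, symmetrization and contraction [11] give
$$\mathbb E\sup_y\sum_i|\langle\xi_i,y\rangle|\le\sup_y\sum_i\mathbb E|\langle\xi_i,y\rangle|+2\,\mathbb E\sup_y\Big\langle\sum_i\epsilon_i\xi_i,y\Big\rangle.\tag{18}$$
Condition on $(X_j)_{j\notin\mathcal I}$. Apply (18) to the rows of the block, with $y$ ranging over sign vectors. The second term has mean $O(M^{3/2}/\sqrt{Nr})$. Bounding $L^1$ norms by $L^2$ norms, the first is at most
$$\sum_{i\in\mathcal I}\sup_f\sum_{j\notin\mathcal I}\big|\mathbb E[f(X_i)\tilde h_{ij}\mid X_j]\big|,$$
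where $f$ ranges over centered functions of variance at most one.

Apply (18) again, now to the independent $L^2$-valued vectors $\tilde h_{ij}(\cdot,X_j)$. By Lemma 3, each supremum has mean $O\big(M/(n\sqrt{Nr})+\sqrt{M/(Nr)}\big)$. Since $1/(n\sqrt{Nr})\le\theta/\sqrt{nr}$, we obtain
$$\frac{\mathbb E\|W\|_\square}{M^2}\lesssim\frac\theta{\sqrt{nr}}+\frac1{\sqrt{MNr}}+\frac{\theta^2}M.\tag{19}$$

*Step 3: the semidefinite program.* We follow the approach of [12]. Let $Z^*_{ij}=1/|\mathcal C_k|$ if $i,j\in\mathcal C_k$, and zero across clusters. This matrix is feasible. Grothendieck's inequality gives $|\langle W,Z\rangle|\le2\kappa\|W\|_\square/M$ for every feasible $Z$.

Let $m$ be the sum of the entries of $\widehat Z$ across clusters. The terms $a_i+a_j$ contribute equally for all feasible $Z$. Optimality and (17) thus give $\theta^2m\lesssim\|W\|_\square/M$.

Since $\widehat Z$ is stochastic and positive semidefinite, $\|\widehat Z\|_F^2\le K$. Hence
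$$\|\widehat Z-Z^*\|_F^2\le2K-2\langle\widehat Z,Z^*\rangle\le\frac{2\kappa m}M\lesssim\frac{\|W\|_\square}{M^2\theta^2}.\tag{20}$$

*Step 4: rounding.* The argument is standard [13]. Replace each row of $\widehat Z$ by its $K$-means center, obtaining $\check Z$. Since $Z^*$ has $K$ distinct rows, $\|\check Z-Z^*\|_F\lesssim\|\widehat Z-Z^*\|_F$.

Call row $i$ good if $\|\check Z_i-Z^*_i\|<M^{-1/2}$. Distinct rows of $Z^*$ are at least $2M^{-1/2}$ apart, so good rows in different clusters have different centers. The fraction of bad rows is at most $\|\check Z-Z^*\|_F^2$. If this is below $1/\kappa$, every cluster has a good row, and all good rows are correctly classified. In either case, $\mathrm{err}\le\kappa\|\check Z-Z^*\|_F^2$. Combine this with (19) and (20). ∎

**Corollary 1 (Exact Recovery).** *Assume (A1)–(A3), and let $\theta^2nr$, $\theta^4MNr$ and $M$ exceed a sufficiently large constant. Run Algorithm 1 on $\lceil24\log M\rceil$ independent batches of $N$ trajectories, permuting the systems randomly each time. Join two systems if a majority of the runs does so. The true partition is recovered with probability at least $1-1/M$.*

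*Proof.* Systems in a cluster are exchangeable. Hence one run misjudges a given pair with probability at most $2\kappa\,\mathbb E\,\mathrm{err}\le1/4$. Hoeffding's inequality bounds the probability of an incorrect vote by $M^{-3}$. Take a union bound over pairs. ∎

### G. Lower Bound

**Theorem 3 (Limit for Pooled Terminal States).** *Let $4$ divide $n$, let $0<\theta\le1/3$, and assign the systems independently and uniformly to two clusters. There is a distribution on pairs of stable dynamics, with covariances at angle $\theta$ and condition numbers at most $2$, such that every estimator based on $X_1,\dots,X_M$ satisfies*
$$\mathbb E(1-2\,\mathrm{err})^2\le\frac1M+C\min\{\theta\sqrt{nN},\ \theta^2N\sqrt M\}.$$

*Proof.* We use the second-moment method, as in covariance testing [14]. Let $U$ be Haar distributed on the unitary group $\mathrm U(n/4)$, and let $\tilde U$ be its real orthogonal form of size $n/2$. Set
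$$a=\tan\frac\theta2,\qquad S=\begin{pmatrix}0&\tilde U\\\tilde U^\top&0\end{pmatrix},\qquad\Sigma^\pm=I\pm aS.$$
The angle between $\Sigma^+$ and $\Sigma^-$ is $\theta$.

To realize these covariances up to scale, take $B=0$ and unit variances. Take $A=\lambda(I\pm S)/2$, where $\lambda\in(0,1)$ solves $\sum_{t=0}^T\lambda^{2t}=(1+a)/(1-a)$.

Let $\sigma_i,\widehat\sigma_i\in\{\pm1\}$ be the true and estimated labels. Then $1-2\,\mathrm{err}=|\sum_i\sigma_i\widehat\sigma_i|/M$. Expanding the square gives
$$\mathbb E(1-2\,\mathrm{err})^2\le1/M+\mathrm{TV}(P_+,P_-),$$
where $P_\pm$ is the law of the data given $\sigma_1\sigma_2=\pm1$.

Given $U$ and $\sigma_2,\dots,\sigma_M$, these laws differ only in $X_1$. Their relative entropy is then $Nna^2/(1-a^2)$. Pinsker's inequality gives the first term of the minimum.

For the second, put $\rho=\theta^4N^2M$, which we may assume is small. Let $P_0$ be the law with all covariances equal to $I$. Centered Gaussian densities satisfy
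$$\int\frac{p_{I+H}\,p_{I+H'}}{p_I}=\det(I-HH')^{-1/2}\qquad(\|H\|,\|H'\|<1).$$
Take an independent copy $(U',\sigma')$ under the same conditioning. Put $\pi_i=\sigma_i\sigma_i'$ and $V=UU'^*$. Expanding the logarithm of the determinant gives
$$1+\chi^2(P_\pm\|P_0)=\mathbb Ee^F,\qquad F=2N\sum_{j\ge1}\frac{a^{2j}}j\Big(\sum_i\pi_i^j\Big)\operatorname{Re}\operatorname{tr}V^j.$$
Given the labels, $V$ is Haar distributed and $F$ has mean zero. Its Lipschitz constant in the Frobenius norm is $O\big(N\sqrt n\,(a^2|\sum_i\pi_i|+a^4M)\big)$.

The logarithmic Sobolev inequality on the unitary group [15] gives $\mathbb E_Ve^F\le\exp(C\operatorname{Lip}(F)^2/n)$. The signs $\pi_3,\dots,\pi_M$ are independent and uniform, so
$$1+\chi^2(P_\pm\|P_0)\le\mathbb E\exp\Big(\frac{C\rho}M\Big(\sum_i\pi_i\Big)^2+C\rho^2\Big)\le1+C'\rho.$$
Thus $\mathrm{TV}(P_+,P_-)\lesssim\sqrt\rho$. ∎

**Remark 3 (Optimal separation).** For large $M$, Theorem 2 gives any prescribed accuracy once
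$$\theta^2\gtrsim\frac1{nr}+\frac1{\sqrt{MNr}}.$$
When $r\asymp N$, Theorem 3 shows that a small constant multiple of this separation leaves every procedure near chance in the worst case. The scores then lose only a constant factor relative to pooling all terminal states.

## V. Examples

The following examples are analytical. Both have two clusters of equal size, $B_k=0$, and unit variances. Covariances are given before normalization.

**Identical eigenvectors.** Choose stable diagonal matrices $A_1,A_2$ so that
$$\Sigma^{(1)}=\operatorname{diag}(2-q/n)_{q\le n},\qquad\Sigma^{(2)}=\operatorname{diag}(2-q^2/n^2)_{q\le n}.$$
The ordered eigenvectors coincide. The eigenspace separation of [1] is therefore zero for every $r$, and all population scores equal one. However, $\theta$ tends to a positive limit as $n\to\infty$. Theorem 2 gives $\mathbb E\,\mathrm{err}\lesssim n^{-1/2}+M^{-1/2}$ for all $r\le N\le c_0n$, including one trajectory per system.

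**One slow mode.** Let $A_k=\frac12e_ke_k^\top$, where $e_1,e_2$ are orthonormal. Then $\theta^2\asymp1/n$. The bound of [1] applies only to $r=1$ and requires $N\gtrsim n$. Theorem 2 gives high accuracy once $r$ and $MNr/n^2$ are large constants and $M$ is large. Thus a number of trajectories independent of $n$ suffices when $M\gtrsim n^2$. The guarantee improves as more eigenvectors are shared, although every population eigenvalue after the first is tied.

## VI. Conclusion

With few trajectories, the eigenspace similarity score compares entire covariance matrices through their Frobenius angle. Many systems can use this signal to recover their clusters without estimating any eigenspace. For $r\asymp N$, they do so at the optimal separation for terminal-state data.

We have not shown that the dependence on $r$ is necessary when $r\ll N$. The recovery guarantee concerns Algorithm 1, and whether the spectral clustering step of [1] attains it remains open. Ill-conditioned covariances, such as those of unstable systems at long horizons, would require a different analysis.
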